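# THE NARROWEST HONEST CONFIDENCE BANDS FOR SMOOTH REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: HALVING THE CRITICAL VALUE

**Abstract**

Observations $Y_i=f(x_i)+\epsilon_i$ have independent normal errors of known variance. A band is honest if it covers $f$ throughout a region, with probability at least $1-\alpha$, for every $f$ in a given class. The standard honest band adds a bias bound to $c$ standard errors, with $c$ taken from the tube formula. We study a band which subtracts half of a bias estimate and is widened by half of the largest estimated bias, plus a pointwise normal quantile. Its coverage holds for every sample size, design and linear smoother.

For Hölder classes of any order $\beta$ and dimension $d$, with a regular design and an interior rectangle as the region, this idea gives the asymptotically narrowest honest band. Suppose $f$ is smoother than the class requires and has Hölder constant strictly below the bound. Then $c/2$ is enough, and no honest band can do better on a non-negligible part of the region. One band is optimal at all such $f$ at once. Its width there is at most $4^{-\beta/(2\beta+d)}+o(1)$ times the minimax width, and to first order it never exceeds the minimax width.

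AMS 2020 *subject classifications.* Primary 62G15; Secondary 62G08, 62G20, 60G15.

*Key words and phrases.* Adaptation; Bias Correction; Linear Smoother; Simultaneous Confidence Bands; Tube Formula.

## 1 Introduction

Let $Y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, where $x_i\in\mathbb R^d$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma$ known. In vector form, $Y=\mu_f+\epsilon$. A band $[L(x),U(x)]$ on a region $\mathcal X$ is *honest* over a class $\mathcal F$ if

$$\inf_{f\in\mathcal F}P_f\{L(x)\le f(x)\le U(x),\ \forall\,x\in\mathcal X\}\ge1-\alpha. \tag{1.1}$$

Our question is how narrow an honest band can be at the function which actually generated the data.

The usual band starts from a linear estimate $\hat f(x)=\langle l(x),Y\rangle$ and has the form

$$\hat f(x)\pm\{c\,\sigma\|l(x)\|+B(x)\}, \tag{1.2}$$

where $B(x)$ bounds the bias over $\mathcal F$; see Knafl, Sacks and Ylvisaker (1985). Sun and Loader (1994) obtain $c$ from the tube formula. They also ask whether a bias estimate can usefully be brought in. In their simulations, subtracting the estimated bias fails, while estimating the maximum bias works unless the bandwidth is large.

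Later theory suggests that there is little to gain. Korostelev (1993) and Donoho (1994) found the exact minimax uniform error over Hölder classes on an interval, and (1.2) attains it with a suitable kernel. Low (1997) and Genovese and Wasserman (2008) show that honest intervals and bands cannot shrink at a faster rate when $f$ is smoother. For intervals at one point, Armstrong and Kolesár (2018) show that even the constant can hardly be improved. Over a Lipschitz class, the best 95% interval of fixed length is 95.6% efficient at a constant function. Narrower bands have therefore been sought by weakening (1.1). Giné and Nickl (2010) and Bull (2012) remove functions from the class, while Hall and Horowitz (2013) and Cai, Low and Ma (2014) give up coverage at some points.

We show that for simultaneous bands there is a first order gain with (1.1) intact, and we find its exact size. The right use of a bias estimate lies midway between the two that Sun and Loader tried. Its asymptotic effect is to replace $c$ by $c/2$.

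For example, take equally spaced points on $[0,1]$, an interior interval $\mathcal X$, and the class with Lipschitz constant $M$. The minimax half-width is asymptotic to $(M\sigma^2\log n/n)^{1/3}$. If $f$ is continuously differentiable and $\sup|f'|<M$, the optimal half-width at all but a vanishing fraction of points is asymptotic to

$$\left\{\frac{M^2-f'(x)^2}{4M}\,\frac{\sigma^2\log n}{n}\right\}^{1/3}. \tag{1.3}$$

This is at least 37% smaller. A single band attains (1.3) at every such $f$. No honest band improves on it, even one designed for that particular $f$.

In Section 2 we prove the finite sample coverage statement. Section 3 gives a general lower bound, and shows that for local smoothers the critical value $c/2$ is exact up to an additive $o(1)$. Section 4 contains the main result, for Hölder classes of every order and dimension. In Section 5 we compute some of the constants and treat monotone regression.

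Throughout, $0<\alpha<1$ is fixed, $\Psi=1-\Phi$ is the normal tail probability, and bands are jointly measurable in $x$ and $Y$. The letter $C$ denotes constants which do not depend on $n$.

## 2 The Reflection Inequality

The reflected data $2\mu-Y=\mu-\epsilon$ cannot be observed, but they have the same distribution as $Y$. Any stable functional must therefore take nearly the same value at the two points.

**Proposition 1 (Reflection)** *Let $Y\sim N(\mu,\sigma^2I)$, and let $S$ be a seminorm on $\mathbb R^n$ with $S(v)\le\|v\|$. For every $\mu\in\mathbb R^n$ and $z\ge0$,*

$$P\{S(\mu-Y/2)>S(Y)/2+z\sigma\}\le\Psi(z). \tag{2.1}$$

**Proof:** Put
$$F(\epsilon)=S(\mu-Y/2)-S(Y)/2=\{S(\mu-\epsilon)-S(\mu+\epsilon)\}/2.$$
This function has Lipschitz constant at most 1. It is odd, so 0 is a median. By the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975), such a function exceeds its median by more than $z\sigma$ with probability at most $\Psi(z)$. □

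The bound is sharp when $S(v)=\sup_x|\langle T(x),v\rangle|$ for unit vectors $T(x)$. Indeed, if $\mu=tT(x_0)$ and $t\to\infty$, then $F(\epsilon)\to-\langle T(x_0),\epsilon\rangle$.

The closest relative of (2.1) that we know is the set of smallest expected volume at $\mu=0$, due to Pratt (1961) and Brown, Casella and Hwang (1995). At level one half, that set is the Euclidean ball with center $Y/2$ and radius $\|Y\|/2$. Gaussian concentration has been used to calibrate regions with the usual center by Arlot, Blanchard and Roquain (2010).

Now let $\hat f(x)=\langle l(x),Y\rangle$ be any linear smoother. Let $\hat b(x)=\langle l^*(x),Y\rangle$, with $l^*(x)\ne0$, be any linear estimate of its bias. The estimated maximum bias, in standard units, is

$$\hat\delta=\sup_{x\in\mathcal X}\frac{|\hat b(x)|}{\sigma\|l^*(x)\|}.$$

**Corollary 1** *Suppose $|E\hat f(x)-E\hat b(x)-f(x)|\le B(x)$ for all $f\in\mathcal F$ and $x\in\mathcal X$. Choose $c_1$ so that $|\langle l(x),\epsilon\rangle|\le c_1\sigma\|l(x)\|$ for all $x$ with probability at least $1-\alpha_1$. For $z\ge0$, the band*

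$$\hat f(x)-\tfrac12\hat b(x)\ \pm\ \left\{c_1\sigma\|l(x)\|+(\tfrac12\hat\delta+z)\,\sigma\|l^*(x)\|+B(x)\right\} \tag{2.2}$$

*has simultaneous coverage at least $1-\alpha_1-\Psi(z)$ for every $f\in\mathcal F$.*

**Proof:** The center differs from $f(x)$ by $\langle l(x),\epsilon\rangle+\langle l^*(x),\mu_f-Y/2\rangle$ and a term bounded by $B(x)$. Apply Proposition 1 with $S(v)=\sup_x|\langle l^*(x),v\rangle|/\|l^*(x)\|$. □

The constant $c_1$ is the one approximated by the tube formula. A full correction $\hat f-\hat b$ must pay for the variance of $\hat b$, as in Calonico, Cattaneo and Farrell (2018), and in a simultaneous band it pays the whole critical value. When $E\hat b$ is small, $\hat\delta$ is close to that critical value, and (2.2) pays about half.

## 3 The Critical Value

From now on $\mathcal X$ is a fixed closed rectangle with nonempty interior, $h=h_n\to0$ is a bandwidth, and

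$$c=\{2d\log(1/h)\}^{1/2}. \tag{3.1}$$

We need only a crude and standard form of the tube formula.

**Lemma 1** *Suppose $\|t(x)\|\le1$ and $\|t(x)-t(x')\|\le A|x-x'|/h$ on $\mathcal X$, with $A$ fixed. For any cube $D$ of side $h$ and any $u\ge1$,*

$$P\Big\{\sup_{x\in D\cap\mathcal X}|\langle t(x),\epsilon\rangle|>u\sigma\Big\}\le Cu^de^{-u^2/2}. \tag{3.2}$$

*Hence $\sup_{\mathcal X}|\langle t(x),\epsilon\rangle|\le(c+c^{-1/2})\sigma$ with probability tending to 1.*

**Proof:** Cover $D$ by $O(u^d)$ cubes of side $h/u$. On each, Dudley's entropy bound gives $E\sup\langle t(x),\epsilon\rangle\le C\sigma/u$. The supremum exceeds its mean by $v\sigma$ with probability at most $e^{-v^2/2}$. See Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1. This proves (3.2). For the last assertion, sum over $O(h^{-d})=O(e^{c^2/2})$ cubes. □

We state the lower bound in a form which serves for several problems. Let $\mathcal F$, which may depend on $n$, be a subset of a linear space. Each element $g$ has values $g(x)$ and a mean vector $\mu_g$, both linear in $g$.

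A *system of perturbations* of $f\in\mathcal F$ is a measurable family $u_s$ with $\mu_{u_s}\ne0$, indexed by $s=(x,i)\in\mathcal X\times\{1,\ldots,q\}$. We require that whenever $s_1,s_2,\ldots$ have locations more than $Ah$ apart,

- the vectors $\mu_{u_{s_j}}$ are orthogonal;
- each $u_{s_j}$ vanishes at the locations of the others;
- $f+\sum_ju_{s_j}\in\mathcal F$.

Here $A$ and $q$ do not depend on $n$. Write

$$r_s=\|\mu_{u_s}\|/\sigma,\qquad Z_s=\langle\mu_{u_s},Y-\mu_f\rangle/(\sigma^2r_s).$$

A band *admits* $s=(x,i)$ if $L(x)\le f(x)+u_s(x)\le U(x)$.

**Lemma 2** *Consider a sequence of honest bands and a system of perturbations of $f$. Fix $\eta>0$.*

*(i) With $P_f$-probability at least $1-\alpha-o(1)$, the band admits every $s$ such that $r_s\le(c+Z_s)/2-\eta$, except for $x$ in a set of measure at most $\eta$.*

*(ii) Suppose $r_s\le(1-\eta)c$ for all $s$. Then there are $f_n\in\mathcal F$ such that, with $P_{f_n}$-probability at least $1-\alpha-o(1)$, the band admits every $s$, except for $x$ in a set of measure at most $\eta$.*

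**Proof:** Divide $\mathcal X$ into $m$ congruent cells with sides of order $ch$, so that $m\asymp c^{-d}e^{c^2/2}$. Independently for each cell $j$, draw $s_j$ uniformly from the indices located in that cell at distance more than $Ah$ from its boundary. These locations fill all but a fraction $O(1/c)$ of $\mathcal X$.

Declare the $s_j$ active independently, with probabilities $p_{s_j}$ specified below. Generate $Y$ from $f$ plus the active perturbations. This defines a prior on $\mathcal F$.

Let $\Lambda_s=\exp(r_sZ_s-r_s^2/2)$. By orthogonality the likelihood factorizes. Given $Y$ and $s_1,\ldots,s_m$, the activity indicators are therefore independent, and the odds that $s_j$ is active are at least $p_{s_j}\Lambda_{s_j}$.

Suppose $G$ is a set of indices, depending on $Y$, on which $mp_s\Lambda_s\ge\kappa_n$ for constants $\kappa_n\to\infty$. Let $G_0$ consist of the members of $G$ which the band does not admit, and let $N=\#\{j:s_j\in G_0\}$. The band can cover only if all these $N$ indices are inactive. This has conditional probability at most $(1+\kappa_n/m)^{-N}$. Honesty now gives, for each fixed $\tau>0$,

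$$P(N\ge\tau m)\le\alpha+(1+\kappa_n/m)^{-\tau m}=\alpha+o(1). \tag{3.3}$$

Let $\nu$ be the uniform distribution on the indices.

For (i), take $p_s=c^{-1}m^{-1/2}e^{-r_s^2/2}$ and $G=\{s:r_s\le(c+Z_s)/2-\eta\}$. On $G$ we have $r_s^2-r_sZ_s\le(c/2-\eta)^2$. Indeed, the left side is negative if $r_s<Z_s/2$, and is always at most $(r_s-Z_s/2)^2$. Thus on $G$,

$$mp_s\Lambda_s\ge c^{-1}m^{1/2}e^{-(c/2-\eta)^2}\asymp c^{-1-d/2}e^{\eta c}\to\infty,$$

and (3.3) applies. Given $s_1,\ldots,s_m$, the likelihood ratio of the law of $Y$ with respect to $P_f$ has second moment

$$\prod_j\{1+p_{s_j}^2(e^{r_{s_j}^2}-1)\}\le\exp(c^{-2})\to1.$$

The two laws are therefore within $o(1)$ in total variation. So (3.3) also holds when $Y$ is drawn from $P_f$, independently of the $s_j$.

In that case, given $Y$, the count $N$ has mean $m\{\nu(G_0)+o(1)\}$ and variance at most $m$. Chebyshev's inequality yields

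$$P_f\{\nu(G_0)\ge2\tau\}\le\alpha+o(1).$$

The locations of $G_0$ have measure at most $q|\mathcal X|\nu(G_0)$. Taking $\tau$ small proves (i).

For (ii), take $p_s=1/c$ and $G=\{s:Z_s\ge-c^{1/2}\}$. On $G$,

$$mp_s\Lambda_s\ge c^{-1}m\exp\{-(1-\eta)^2c^2/2-c^{3/2}\}\to\infty.$$

There are $o_P(m)$ active cells. Given these cells, their indices and $Y$, the remaining $s_j$ are independent and have their original distributions. Hence $N\ge m\{\nu(G_0)-o_P(1)\}$, and (3.3) gives $P\{\nu(G_0)\ge2\tau\}\le\alpha+o(1)$ under the prior.

Given the active indices, $Z_s$ is standard normal unless $s$ lies within $Ah$ of one of them. So $\nu(G)\to1$ in probability. The assertion therefore holds on average over the prior, and hence for some $f_n\in\mathcal F$. □

The second moment calculation is the one used for sparse mixtures by Ingster (1997); see also Donoho and Jin (2004). Its combination with (3.3) explains the factor one half. Among $m$ cells, about $m^{1/2}e^{-r^2/2}$ signals of size $r$ can be hidden. About $e^{r^2/2}$ signals are needed before the noise cancels one of them. The two counts agree at $r=c/2$.

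We first apply Lemma 2 to the expectation of a smoother, so that no smoothness class is involved. Suppose the normalized weights $T(x)=l(x)/\|l(x)\|$ satisfy

$$\|T(x)-T(x')\|\le A|x-x'|/h,\qquad \langle T(x),T(x')\rangle=0\ \text{ if }|x-x'|\ge Ah. \tag{3.4}$$

This holds for kernel smoothers with a compactly supported Lipschitz kernel, on a regular design with $nh^d\to\infty$. Put

$$Z(x)=\langle T(x),Y\rangle/\sigma,\qquad\theta(x)=\langle T(x),\mu\rangle/\sigma.$$

The usual band for $\theta$ is $Z(x)\pm\{c+o(1)\}$. This follows from Lemma 1 and the presence of order $h^{-d}$ independent values of $Z$. We describe performance at $\mu=0$. Any other fixed guess is handled by subtracting it from $Y$.

**Theorem 1** *Assume (3.4), and consider bands for $\theta$ which are honest over all $\mu\in\mathbb R^n$. Fix $\eta>0$, and suppose the true mean is $\mu=0$.*

*(a) With probability at least $1-\alpha-o(1)$, any such band contains $Z(x)/2\pm(c/2-\eta)$ outside a set of measure $\eta$.*

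*(b) For large $n$ there is such a band which, with probability tending to 1, equals $Z(x)/2\pm(c/2+c^{-1/2})$ outside a set of measure $\eta$, and has half-width at most $c/2+O(1)$ everywhere.*

Thus the center, as well as the width, of an optimal band is determined up to $o(1)$ standard errors.

**Proof:** (a) Choose $H$ with $2\Psi(H)|\mathcal X|<\eta/2$, and let $t$ range over a finite grid of mesh at most $\eta$ in $[-H,H]$, including the endpoints. Use the perturbations with mean vectors $\pm\frac12(c+t-\eta)\sigma T(x)$. By (3.4) they form a system, with $Z_s=\pm Z(x)$.

Apply Lemma 2(i) with $\eta/2$. If $x$ is not exceptional and $|Z(x)|\le H$, choose $t\in[Z(x)-\eta,Z(x)]$. This gives $U(x)\ge\{c+Z(x)\}/2-\eta$. The lower limit is treated symmetrically. Finally, the measure of $\{x:|Z(x)|>H\}$ has mean $2\Psi(H)|\mathcal X|$ and variance $O(h^d)$.

(b) Let $\hat\delta=\sup|Z(x)|$, $c'=c+c^{-1/2}$ and $\Psi(z)=\alpha/2$. Center the band at $Z(x)/2$. If $\hat\delta\le c'$ and $|Z(x)|\le c/4$, use the short half-width $c/2+c^{-1/2}$. Otherwise use $\hat\delta/2+z$. The claims at $\mu=0$ follow from Lemma 1 and Markov's inequality. It remains to prove honesty.

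By Proposition 1, with probability at least $1-\alpha/2$ we have $|\theta-Z/2|\le\hat\delta/2+z$ everywhere. On this event, for large $n$, $|\theta(x)|\le3c/4$ wherever the short half-width is used. Write $\xi=Z-\theta$. For $\theta$ to exceed the upper limit, both of the following events must then occur:

$$E_1=\{\theta+\xi\le c'\text{ everywhere}\},$$
$$E_2=\{\theta(x)-\xi(x)>c'+c^{-1/2}\text{ for some }x\text{ with }\theta(x)\le3c/4\}.$$

Cover $\mathcal X$ by a grid of cubes of side $h$. For each cube which meets $\{\theta\le3c/4\}$, let $b_j$ be $c'$ minus the supremum of $\theta$ over the intersection. Then $b_j\ge c/4$. Put $\lambda=\sum_j\Psi(b_j)$. By (3.2),

$$P(E_2)\le\rho_n\lambda,\qquad \rho_n=C\sup_{b\ge c/4}b^{d+1}e^{-b/\sqrt c}\to0.$$

The cubes can be split into a bounded number of classes, each consisting of cubes at least $Ah$ apart. One class carries at least a fixed fraction of $\lambda$. Independence within that class gives $P(E_1)\le e^{-\lambda/C}$. Hence

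$$P(E_1\cap E_2)\le\sup_{\lambda\ge0}\min(\rho_n\lambda,\,e^{-\lambda/C})\to0,$$

uniformly in $\mu$. The same holds for the lower limit. The probability of noncoverage is at most $\alpha/2+o(1)$, uniformly in $\mu$. □

## 4 Bias Correction

We now return to bands for $f$ itself. The design points are the centers of $n$ congruent cubes partitioning $[0,1]^d$, and $\mathcal X\subset(0,1)^d$. An example shows how (2.2) produces the gain; the general result is Theorem 2.

**Example:** Let $d=1$ and let $\mathcal F$ be the class with Lipschitz constant $M$. Let $\hat g_a$ be the triangular kernel estimate with bandwidth $a$. Up to factors $1+o(1)$, its bias is at most $Ma/3$ and its standard deviation is $\sigma\{2/(3na)\}^{1/2}$.

With $a\asymp(\log n/n)^{1/3}$, take $\hat f=\hat g_{a\log n}$ and $\hat b=\hat f-\hat g_a$ in (2.2). The term containing $c_1$ is then negligible. If $f''$ happens to be bounded, $E\hat b=O(a^2\log^2n)$ is negligible compared with the standard deviation of $\hat b$. Lemma 1 gives $\hat\delta\le\{1+o_P(1)\}(\frac23\log n)^{1/2}$. To first order, the half-width is at most

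$$\frac{Ma}{3}+\Big(\frac{\sigma^2\log n}{9na}\Big)^{1/2}.$$

At $a^3=\sigma^2\log n/(4nM^2)$ this equals $\{M\sigma^2\log n/(4n)\}^{1/3}$. The coverage does not depend on $f''$ being bounded.

For the general case let $\beta>0$, and write $\beta=k+\gamma$ with $k$ an integer and $0<\gamma\le1$. Fix any norm on derivatives of order $k$, and put

$$|f|_\beta=\sup_{y\ne y'}\frac{\|D^kf(y)-D^kf(y')\|}{|y-y'|^\gamma},\qquad\mathcal F=\{f:\mathbb R^d\to\mathbb R:\ |f|_\beta\le M\}.$$

With $c$ as in (3.1), define $h$ and $w_n$ by

$$w_n=Mh^\beta,\qquad w_n(nh^d)^{1/2}=c\sigma/2. \tag{4.1}$$

Then

$$w_n\sim M^{d/(2\beta+d)}\left\{\frac{d\,\sigma^2\log n}{2(2\beta+d)\,n}\right\}^{\beta/(2\beta+d)}.$$

We call $f$ *regular* if the following holds on a neighborhood of $\mathcal X$.

- If $\beta$ is an integer, $f$ has continuous derivatives of order $\beta$. We then let $MQ_x$ be the term of degree $\beta$ in its Taylor expansion at $x$.
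- If $\beta$ is not an integer, $\|D^kf(y)-D^kf(y')\|=o(|y-y'|^\gamma)$ uniformly as $|y-y'|\to0$. We then put $Q_x=0$.

Any function with Hölder smoothness greater than $\beta$ is regular. For regular $f$ and each fixed $R$, uniformly in $x\in\mathcal X$,

$$\big|f(x+h\,\cdot)/w_n-Q_x\big|_{\beta,R}\to0, \tag{4.2}$$

where the subscript $R$ restricts the seminorm to $|y|,|y'|\le R$. In particular $|Q_x|_\beta\le|f|_\beta/M$.

The limits of the optimal band are given by

$$\Omega(Q)=\sup\Big\{u(0):\ |Q+u|_\beta\le1,\ \int u^2\le1\Big\},\qquad\Omega^*=4^{\beta/(2\beta+d)}\Omega(0). \tag{4.3}$$

For $Q=0$ this is the optimal recovery problem of Donoho (1994). For other $Q$ it is a modulus of continuity between a point and a class, as in Cai and Low (2004).

Let $|Q|_\beta\le1$. A function $u$ admissible in (4.3) has $|u|_\beta\le2$. Comparing it with its Taylor polynomial on any unit ball shows that its derivatives up to order $k$ are bounded by a constant. So $\Omega$ is finite. It is concave, and hence continuous on $\{|Q|_\beta<1\}$, and

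$$\Omega(Q)+\Omega(-Q)\le2\Omega(0).$$

By the dilation $u\mapsto a^\beta u(\cdot/a)$, changing the second constraint to $\int u^2\le t^2$ multiplies $\Omega(Q)$ by $t^{2\beta/(2\beta+d)}$.

**Theorem 2** *Consider the design, region and class above, and fix $\eta>0$.*

*(a) Let $f$ be regular with $|f|_\beta<M$. With $P_f$-probability at least $1-\alpha-o(1)$, any honest band satisfies*

$$U(x)\ge f(x)+\{\Omega(Q_x)-\eta\}w_n,\qquad L(x)\le f(x)-\{\Omega(-Q_x)-\eta\}w_n$$

*outside a set of measure $\eta$.*

*(b) For any honest band there are $f_n\in\mathcal F$ such that, with $P_{f_n}$-probability at least $1-\alpha-o(1)$, the half-width is at least $(\Omega^*-\eta)w_n$ outside a set of measure $\eta$.*

*(c) There is a band, honest for every $n$ and not depending on $f$ or $\eta$, with the following properties.*

1. *Its half-width is at most $\{\Omega^*+o(1)\}w_n$ for all $x$ and all $Y$.*
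2. *If $f\in\mathcal F$ is regular, then with $P_f$-probability tending to 1 its half-width is at most $\{\Omega(0)+\eta\}w_n$ for all $x$.*
3. *If also $|f|_\beta<M$, then with $P_f$-probability tending to 1, outside a set of measure $\eta$,*

$$U(x)\le f(x)+\{\Omega(Q_x)+\eta\}w_n,\qquad L(x)\ge f(x)-\{\Omega(-Q_x)+\eta\}w_n.$$

By (b) and (c), the minimax half-width is $\Omega^*w_n$, whether width is measured by its maximum or by its average. For $d=1$ this is the constant of Korostelev and Donoho. By (b), no honest band of nonrandom width improves on it. The band in (c) is minimax too, and it also attains the bound (a) at every function to which (a) applies. When $\beta$ is not an integer, its half-width at those functions is the fraction $4^{-\beta/(2\beta+d)}$ of the minimax value.

The lower bounds need near solutions of (4.3) with compact support.

**Lemma 3** *If $|Q|_\beta<1$ and $\eta>0$, there is a nonzero compactly supported $u$ with $|Q+u|_\beta<1$, $\int u^2<1$ and $u(0)>\Omega(Q)-\eta$.*

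**Proof:** A small smooth bump shows that $\Omega(Q)>0$. Take an admissible $v$ with $v(0)>\max\{0,\Omega(Q)-\eta/2\}$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$, and put $\chi_R=\chi(\cdot/R)$.

The derivatives of $v$ up to order $k$ are bounded. Hence the terms of $D^k(\chi_Rv)$ in which $\chi_R$ is differentiated have supremum and Lipschitz constant $O(1/R)$. The increment of the remaining part, $D^kQ+\chi_RD^kv$, between $y'$ and $y$ is

$$\{1-\chi_R(y)\}\Delta D^kQ+\chi_R(y)\,\Delta D^k(Q+v)+\{\chi_R(y)-\chi_R(y')\}D^kv(y'),$$

where $\Delta$ denotes an increment. Its norm is at most $(1+CR^{-\gamma})|y-y'|^\gamma$. Thus $|Q+\chi_Rv|_\beta\le1+o(1)$ as $R\to\infty$. For $u=(1-\rho)\chi_Rv$,

$$|Q+u|_\beta\le\rho|Q|_\beta+(1-\rho)\{1+o(1)\}.$$

Choose $\rho>0$ small and then $R$ large. □

**Proof of Theorem 2(a) and (b):** Apply Lemma 3, using the continuity of $\Omega$ and the compactness of $\{Q_x:x\in\mathcal X\}$. We obtain $\rho>0$ with $|f|_\beta\le(1-\rho)M$, and a finite list of functions supported in a ball of radius $R$. Each $x$ can be measurably assigned two functions $u_x^+,u_x^-$ from the list, with

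$$|Q_x\pm u_x^\pm|_\beta\le1-\rho,\qquad\|u_x^\pm\|_2\le1-\rho,\qquad u_x^\pm(0)>\Omega(\pm Q_x)-\eta.$$

Define $u_{(x,\pm)}(y)=\pm w_nu_x^\pm((y-x)/h)$. We claim that these form a system of perturbations for large $n$.

Take locations more than $(A'+2R)h$ apart, with $A'$ chosen below. The supports are disjoint, so we need only check that $g=f+\sum_ju_{s_j}$ lies in $\mathcal F$. Consider two points $y,y'$.

Suppose $|y-y'|\ge A'h$. The perturbations change the increment of $D^kf$ by at most $CMh^\gamma$. For large $A'$ this is at most $\rho M|y-y'|^\gamma$, as required.

Suppose $|y-y'|<A'h$. At most one support meets $\{y,y'\}$. If none does, there is nothing to prove. If one does, both points lie within $(A'+R)h$ of its location. By (4.2), the increment of $D^kg$ has norm at most $\{1-\rho+o(1)\}M|y-y'|^\gamma$. This proves the claim.

By (4.1) and the convergence of Riemann sums, $r_s\le(1-\rho/2)c/2$ for large $n$. So $r_s\le(c+Z_s)/2-\eta/2$ unless $Z_s<\eta-\rho c/2$. The set of such locations has expected measure tending to zero. Lemma 2(i), with $\eta/2$, gives (a).

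For (b), repeat the construction at $f=0$. Dilate the function from Lemma 3 so that $\|u\|_2<2$ and $u(0)>\Omega^*-\eta$. Then $r_s\le(1-\rho')c$ for some $\rho'>0$. By Lemma 2(ii), with the stated probability the band contains both $\pm w_nu(0)$ outside a set of measure $\eta$. □

For (c) we apply Proposition 1 to many smoothers at once, and take the envelope of the functions in $\mathcal F$ which remain. Envelopes of this kind are used with the ordinary center and critical value by Dümbgen (2003) and Davies, Kovac and Meise (2009).

Let $K_1,K_2,\ldots$ be compactly supported Lipschitz functions with $\int K_j^2=1$. Choose them so that, for each integer $R$, those supported in the ball of radius $R$ are dense in the unit sphere of $L^2$ of that ball. Let $T_j(x)$ be the vector with entries $K_j((x_i-x)/h)$, normalized to length one unless it vanishes. Put

$$S_J(v)=\max_{j\le J}\,\sup_{x\in\mathcal X}|\langle T_j(x),v\rangle|.$$

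For fixed $j$ and large $n$, $T_j$ satisfies the conditions of Lemma 1.

**Lemma 4** *Let $f$ be regular with $|f|_\beta<M$, and let $t,\eta>0$. There is a $J$ such that the following holds for all large $n$. If $x\in\mathcal X$, $g\in\mathcal F$ and*

$$\max_{j\le J}|\langle T_j(x),\mu_g-\mu_f\rangle|\le(t/2+4/J)\,c\sigma, \tag{4.4}$$

*then $\pm\{g(x)-f(x)\}\le\{t^{2\beta/(2\beta+d)}\Omega(\pm Q_x)+\eta\}w_n$.*

**Proof:** By symmetry it suffices to treat the plus sign. If the assertion fails, there are counterexamples $(n_J,x_J,g_J)$ with $J\to\infty$ and $n_J\to\infty$. We may assume $x_J\to x$. Put

$$u_J(y)=(g_J-f)(x_J+hy)/w_n.$$

Then $|u_J|_\beta\le2$. By (4.1) and (4.4), for each fixed $j$, the Riemann sum for $\int K_ju_J$ over the rescaled design is at most $t+o(1)$ in absolute value.

Let $p_J$ be the Taylor polynomial of $u_J$ of degree $k$ at 0. By the Arzelà–Ascoli theorem, along a subsequence $u_J-p_J$ converges locally uniformly, together with its derivatives up to order $k$. The coefficients of $p_J$ are bounded. Otherwise, normalizing and passing to a limit would give a nonzero polynomial orthogonal to every $K_j$.

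So we may assume $u_J\to u$ in the same sense. We have $|\int K_ju|\le t$ for all $j$, and hence $\int u^2\le t^2$. Since $g_J\in\mathcal F$, (4.2) gives $|Q_x+u|_\beta\le1$. Therefore $u(0)\le t^{2\beta/(2\beta+d)}\Omega(Q_x)$. By the continuity of $\Omega$, this contradicts the choice of $u_J$. □

**Proof of Theorem 2(c):** We first define pilot smoothers. Partition the unit cube into congruent cubes of side $1/\lceil(H_Jh)^{-1}\rceil$, where $H_J$ is a constant. Let $\Pi_J$ be the orthogonal projection of $\mathbb R^n$ onto the vectors which are polynomials of degree at most $\beta$ on each cube.

For large $n$, a unit vector in the range of $\Pi_J$ has entries bounded by $C(nH_J^dh^d)^{-1/2}$, with $C$ independent of $H_J$. This follows from the equivalence of norms on polynomials. The absolute entries of $T_j(x)$ sum to $O\{(nh^d)^{1/2}\}$. We may therefore fix $H_J$ so large that, for large $n$,

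$$\|\Pi_JT_j(x)\|\le1/J,\qquad j\le J,\ x\in\mathcal X. \tag{4.5}$$

Let $\alpha_J=2^{-J}\alpha/3$ and $\Psi(z_J)=\alpha_J$. Let $c_J$ and $c_J'$ be the $1-\alpha_J$ quantiles of $S_J(\epsilon)/\sigma$ and $S_J(\Pi_J\epsilon)/\sigma$. Define $\mathcal C$ to be the set of $g\in\mathcal F$ such that, for every $J\ge1$,

$$S_J\{(I-\Pi_J)(\mu_g-Y/2)\}\le\tfrac12S_J\{(I-\Pi_J)Y\}+z_J\sigma, \tag{4.6}$$

$$S_J\{\Pi_J(\mu_g-Y)\}\le c_J'\sigma,\qquad S_J(\mu_g-Y)\le c_J\sigma. \tag{4.7}$$

Put $L(x)=\inf_{\mathcal C}g(x)$ and $U(x)=\sup_{\mathcal C}g(x)$, the band being empty if $\mathcal C$ is. The constraints are closed in $(g,Y)$, so these limits are Lebesgue measurable by the projection theorem. By Proposition 1 and the definition of the quantiles, the true function lies in $\mathcal C$ with probability at least $1-3\sum\alpha_J=1-\alpha$. The band is honest.

Fix $J$. By Lemma 1 and (4.5), with probability tending to 1,

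$$S_J(\epsilon)\le(c+1)\sigma,\qquad S_J(\Pi_J\epsilon)\le(c+1)\sigma/J. \tag{4.8}$$

In particular $c_J\le c+1$ and $c_J'\le(c+1)/J$ for large $n$.

If $g,g'\in\mathcal C$, then $(g-g')/2\in\mathcal F$, and (4.7) gives $S_J(\mu_{(g-g')/2})\le c_J\sigma$. Lemma 4, at the zero function with $t=2$, gives property 1.

Now let $f$ be regular. The support of $T_j(x)$ meets a bounded number of the cubes defining $\Pi_J$. On each, $f$ is within $o(h^\beta)$ of a polynomial of degree at most $\beta$, by (4.2). The least squares residual on that cube thus has norm $o\{h^\beta(nh^d)^{1/2}\}$. Hence

$$S_J\{(I-\Pi_J)\mu_f\}=o(c). \tag{4.9}$$

For any $g$ we have the identity

$$\mu_g-\mu_f-\tfrac12\epsilon=(I-\Pi_J)(\mu_g-\tfrac12Y)-\tfrac12(I-\Pi_J)\mu_f+\Pi_J(\mu_g-Y)+\tfrac12\Pi_J\epsilon.$$

On the event (4.8), the right side of (4.6) is at most $\{\frac12+\frac1{2J}+o(1)\}c\sigma$, by (4.9). Bounding the other three terms by (4.7)–(4.9), we obtain for large $n$

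$$S_J(\mu_g-\mu_f-\tfrac12\epsilon)\le(\tfrac12+3/J)\,c\sigma\qquad\text{for all }g\in\mathcal C. \tag{4.10}$$

Applying (4.10) to $g$ and $g'$ gives $S_J(\mu_{(g-g')/2})\le(\frac12+3/J)c\sigma$. Lemma 4, at the zero function with $t=1$, gives property 2.

Finally, the set of $x$ at which $\max_{j\le J}|\langle T_j(x),\epsilon\rangle|>c\sigma/J$ has expected measure tending to zero. At every other $x$, (4.10) implies (4.4) with $t=1$, for all $g\in\mathcal C$. Lemma 4 gives property 3. □

Regularity is needed only locally. Intersect the bands constructed on a countable dense family of subrectangles of $\mathcal X$, including $\mathcal X$ itself, with error probabilities summing to $\alpha$. The result is honest and has property 1. It has properties 2 and 3 on every subrectangle near which $f$ is regular. Thus a kink in $f$ does not affect the asymptotic width elsewhere.

## 5 Computation of Constants

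For Lipschitz classes (4.3) can be solved in every dimension. Here $Q_x(y)=\langle p,y\rangle$ with $p=\nabla f(x)/M$. An admissible $u$ with $u(0)=a>0$ satisfies $u(y)\ge a-|y|-\langle p,y\rangle$. The positive part of the right side also meets the Lipschitz constraint, so it is extremal.

Its support is an ellipsoid of volume $v_da^d(1-|p|^2)^{-(d+1)/2}$, where $v_d$ is the volume of the unit ball. Its squared integral is $2a^2/\{(d+1)(d+2)\}$ times that volume. Hence

$$\Omega(\pm Q_x)=\left\{\frac{(d+1)(d+2)}{2v_d}\,(1-|p|^2)^{(d+1)/2}\right\}^{1/(d+2)}.$$

For $d=1$ this gives (1.3).

The same method applies under a shape restriction, where no smoothness bound has to be specified.

**Proposition 2 (Monotone regression)** *Let $d=1$, with the design and region of Section 4, and let $\mathcal F$ be the class of nondecreasing functions. Suppose $f$ has a continuous positive derivative on $[0,1]$. Then Theorem 2(a), and property 3 of Theorem 2(c), hold with $w_n$ defined for $\beta=M=1$ and with $\Omega(\pm Q_x)$ replaced by $\{3f'(x)\}^{1/3}$. The optimal half-width is thus asymptotic to $\{f'(x)\sigma^2\log n/(2n)\}^{1/3}$.*

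**Proof:** For the lower bound use

$$u(y)=(1-\rho)\big[\{3f'(x)\}^{1/3}-f'(x)y\big]_+1\{y\ge0\}$$

and $-u(-y)$, rescaled as before. These have $L^2$ norm $1-\rho$. For large $n$, adding copies with disjoint supports leaves $f$ nondecreasing. Lemma 2(i) applies as in Theorem 2(a).

For the upper bound, define $\mathcal C$ by (4.6) and (4.7) with the present $\mathcal F$. For each integer $R$, include among the $K_j$ a dense set of the nonnegative unit vectors of $L^2[0,R]$, and their reflections. Honesty and (4.10) hold as before.

Suppose $g$ is nondecreasing and $g(x)-f(x)\ge aw_n$, where $a=\{3f'(x)\}^{1/3}+\eta$. Then $(g-f)(x+hy)/w_n\ge a-f'(x)y-o(1)$ for $0\le y\le R$. For large $R$, the positive part of $a-f'(x)y$ has norm $[a^3/\{3f'(x)\}]^{1/2}>1$ on $[0,R]$. A nonnegative $K_j$ close to its normalization therefore violates (4.4) with $t=1$, once $J$ and $n$ are large. By compactness, finitely many $K_j$ serve for all $x$. Property 3 follows for $U$, and the argument for $L$ is symmetric. □

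The corresponding constant in Dümbgen (2003) is larger by the factor $4^{1/3}$. There is no conflict with his lower bound, which concerns the greatest distance from $f$ to a limit of the band.

Table 1 shows the asymptotic gain guaranteed by Theorem 2 at regular functions.

| | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|
| $d=1$ | 0.630 | 0.574 | 0.540 |
| $d=2$ | 0.707 | 0.630 | 0.574 |
| $d=3$ | 0.758 | 0.673 | 0.604 |

Table 1: The ratio $\Omega(0)/\Omega^*=4^{-\beta/(2\beta+d)}$.

At moderate sample sizes the gain is smaller, because of the term $z$ in (2.1). Consider two of the local linear smoothers of Sun and Loader (1994), with tube constants $\kappa_0=18.49$ in one dimension, and $\kappa_0=46.93$, $\zeta_0=25.46$ in two. With $\sigma$ known, their formulae give 95% critical values 3.10 and 3.53. At level one half they give 2.24 and 2.73, which roughly approximate the median of $\sup|Z|$ when a fixed guess is correct. The multiplier $\sup|Z|/2+1.645$ in Proposition 1 is then about 2.77 and 3.01.

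The optimality results above are asymptotic and assume normal errors of known variance. They do not cover the boundary of the design region. They also leave open the best width at functions which are not regular, where Theorem 2(b) shows that the full critical value is sometimes needed.
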